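# Regret bounds for bandit algorithms that restart in every round: The case of a stored history and uniform sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast LinUCB algorithm of Prashanth, Korda and Munos chooses each arm by running stochastic gradient descent (SGD) on a few records drawn uniformly from its history. They leave the number of draws as an arbitrary choice. We study the best performance of *any* algorithm that sees $\tau$ such draws per round and carries no other state, on two arms over $N$ rounds. The minimax regret is $\Theta(N)$ for one draw and $\Theta(N/\log N)$ for two. For three, four and five draws it is $N^{3/4}$, $N^{0.7186\ldots}$ and $N^{15/22}$, up to a factor $\sqrt{\log N}$. For large $\tau$ it is $N^{1/2+\Theta(1/\sqrt\tau)}$, and regret $\sqrt N\,\mathrm{polylog}\,N$ is possible exactly when $\tau=\Omega((\log N/\log\log N)^2)$. For the regret of the final decision, we find the exact exponent for every $\tau\ge3$. Our algorithms use the frequency of each arm in the history as their memory, and our lower bounds show how fast this memory can amplify a weak signal.

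## 1 Introduction

Prashanth, Korda and Munos [1] replace least squares solvers by cheap updates on uniformly sampled data, and bound the error of one such solve. They then place the method inside LinUCB [2]. The resulting algorithm, fLinUCB-SA, makes a fixed number of draws from its history in each round. They give no regret bound, describe the number of draws as arbitrary, and regard the observed loss of about 20% in click-through rate as inconclusive.

We ask how far such an algorithm can be improved. We keep its access to the data, namely $\tau$ uniform draws per round with nothing else carried between rounds, and allow any computation on the draws.

Since $\tau$ rewards cannot resolve a gap much below $1/\sqrt\tau$, one might expect linear regret for every fixed $\tau$. However, each record also shows which arm was played, so earlier decisions pass information to later ones. The strength of this channel is measured by a constant $\lambda_\tau$, the steepest slope that a voting rule on $\tau$ draws can have at a fixed point.

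| Draws $\tau$ | $\lambda_\tau$ | Minimax regret |
|---|---|---|
| 1 | 1 | $\Theta(N)$ |
| 2 | 1 | $\Theta(N/\log N)$ |
| 3 | $3/2$ | $\tilde\Theta(N^{3/4})$ |
| 4 | $(22-2\sqrt{13})/9$ | $\tilde\Theta(N^{0.7186\ldots})$ |
| 5 | $15/8$ | $\tilde\Theta(N^{15/22})$ |
| large | $\sim\sqrt{2\tau/\pi}$ | $N^{1/2+\Theta(1/\sqrt\tau)}$ |

We make three contributions. First, we prove a lower bound for all algorithms of this form, and match its exponent for the final decision at every $\tau\ge3$. Second, we construct algorithms attaining the rates in the table, and identify the number of draws needed for nearly $\sqrt N$ regret. Third, we show that a fixed number of draws costs a power of $N$ even if records carry time stamps and arbitrary notes.

Section 2 reviews the literature and Section 3 defines the model. Sections 4 and 5 state the results, and Section 6 compares them with the closest work. Section 7 contains the proofs and Section 8 concludes.

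## 2 Literature review

### 2.1 Previous work related to bandits

With unrestricted access to the history, the minimax regret for two arms is $\Theta(\sqrt N)$ [3]. Bandit algorithms based on SGD are studied in [4, 5]. Memory restrictions go back at least to Cover and Hellman [6], and later models appear in [7, 8, 9]. Decisions made from a random subsample of the history also arise when language models are used as bandit learners [10]. One of our algorithms tests on a sparse grid of times, as in batched bandits [11].

### 2.2 Previous work related to sampling and amplification

That the popularity of an action stores past evidence is an idea from social learning [12, 13, 14]. Our rule for two draws is Schlag's proportional imitation rule [15]. The arm frequencies form a nonlinear urn of the kind studied in [16].

Amplification near an unstable fixed point is due to Moore and Shannon [17]. Boppana [18] proved lower bounds for amplification by Boolean formulas by measuring derivatives against a suitable weight. Our change of coordinates in Lemma 1 is in that spirit. Section 5 uses the number of vertices reachable in a random recursive graph, whose asymptotics were determined by Janson [19].

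## 3 Bandits with uniform sampling from the history

### 3.1 Background

There are two arms, $0$ and $1$, with Bernoulli rewards of unknown means $p=(p_0,p_1)\in[0,1]^2$. Put $\Delta=p_1-p_0$. This is a linear bandit with two orthonormal feature vectors, so our lower bounds also constrain algorithms designed for general linear bandits.

In round $n$ the learner plays $a_n$, receives $y_n$, and the record $(a_n,y_n)$ joins the history. The regret and the simple regret are
$$R_N=|\Delta|\sum_{n=1}^N\mathbb P(a_n\text{ is the worse arm}),\qquad r_N=|\Delta|\,\mathbb P(a_N\text{ is the worse arm}).$$

### 3.2 Replay policies

A **$\tau$-replay policy** draws $a_1$ from a fixed distribution. At each time $n\ge1$ it proceeds as follows.

1. Draw $i_1,\dots,i_\tau$ independently and uniformly from $\{1,\dots,n\}$.
2. Set $a_{n+1}=1$ with probability $\pi_n\big((a_{i_1},y_{i_1}),\dots,(a_{i_\tau},y_{i_\tau})\big)$, and $a_{n+1}=0$ otherwise.

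The functions $\pi_n$ are arbitrary and may depend on $n$ and $N$. Let $R_N^*(\tau)$ and $r_N^*(\tau)$ be the infima over these policies of $\sup_pR_N$ and $\sup_pr_N$. Both are non-increasing in $\tau$.

We read the pseudocode of [1] as starting its inner loops from fixed vectors in every round. Then fLinUCB-SA is a replay policy for every choice of step sizes, regularization and exploration constant, with $\tau$ its total number of SGD steps per round. Variants that carry an iterate between rounds are outside the model.

**Remark 1 (fLinUCB-SA itself).** Take zero starting vectors, step sizes in $(0,1)$, a positive exploration constant and at least two steps per confidence width. If every draw is the record $(1,0)$, both reward estimates vanish and arm 0 gets the larger width. For $p=(1/4,1/2)$, Jensen's inequality therefore gives $\mathbb P(a_{n+1}=0)\ge(\mathbb Ex_n/2)^\tau$, where $x_n$ is the fraction of plays of arm 1. Either $\mathbb Ex_n\le1/2$ for some $n\in[N/2,N]$, or each of those rounds errs with probability at least $4^{-\tau}$. So the regret is linear for fixed $\tau$.

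## 4 Main results

**Map of the results.** Proposition 1 describes the constant that governs the exponents. Theorem 1 treats simple regret. Theorems 2 and 3 treat regret with few and with many draws, and Corollary 4 gives the threshold for nearly $\sqrt N$ regret.

Throughout, $N\ge8$. The constants $C$ are absolute, while $C_\tau,c_\tau>0$ depend only on $\tau$. Their values may change between occurrences.

### 4.1 The amplification constant

Let $\mathcal B_\tau$ be the set of polynomials
$$f(x)=\mathbb E\,c_K,\qquad K\sim\mathrm{Bin}(\tau,x),\quad c_0,\dots,c_\tau\in[0,1].$$
The *rule $f$* plays arm 1 with probability $c_K$ when $K$ of the draws show arm 1. Define
$$\lambda_\tau=\sup\{f'(x):f\in\mathcal B_\tau,\ 0<x<1,\ f(x)=x\},\qquad \alpha_\tau=\frac12+\frac1{4\lambda_\tau-2}.$$
Let $M\in\mathcal B_\tau$ be the majority rule, with ties broken by a fair coin, and put $\sigma_\tau=M'(1/2)$.

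**Proposition 1.** *The values of $\lambda_1,\dots,\lambda_5$ are those in the table. Moreover, $\sigma_\tau\le\lambda_\tau\le\sqrt\tau$, and both $\sigma_\tau$ and $\lambda_\tau$ are asymptotic to $\sqrt{2\tau/\pi}$. For $\tau\ge3$ the supremum is attained by a pair $(f,x^*)$ such that $c_0=c_1=0$, $c_{\tau-1}=c_\tau=1$, and $f(x)-x$ has the sign of $x-x^*$ on $(0,1)$.*

*Proof.* See Section 7.1. ∎

### 4.2 Simple regret

**Theorem 1 (Exact exponent).** *For every $\tau\ge3$,*
$$\tau^{-C}N^{\alpha_\tau-1}\le r_N^*(\tau)\le C_\tau N^{\alpha_\tau-1}\sqrt{\log N}.$$

*Proof.* See Sections 7.2 and 7.4. ∎

**Remark 2 (Collection vs. amplification).** Up to logarithms, simple regret $\epsilon$ takes $\epsilon^{-2-1/(\lambda_\tau-1)}$ rounds. The first $\epsilon^{-2}$ rounds collect the evidence and shift the arm frequencies by about $\epsilon$. The history must then grow by a factor $\epsilon^{-1/(\lambda_\tau-1)}$ before $\tau$ draws can detect the shift.

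### 4.3 Regret

**Theorem 2 (Few draws).** *We have $R_N^*(1)=\Theta(N)$ and $R_N^*(2)=\Theta(N/\log N)$. For every $\tau\ge3$,*
$$\tau^{-C}N^{\alpha_\tau}\le R_N^*(\tau)\le C_\tau N^{\max(\alpha_\tau,\,2/3)}\sqrt{\log N}.$$
*The exponents agree for $\tau=3,4,5$.*

*Proof.* See Sections 7.2 and 7.4. ∎

**Theorem 3 (Many draws).** *There is an absolute constant $\tau_0$ such that, for all $\tau\ge\tau_0$,*
$$R_N^*(\tau)\le(\tau\log N)^C\,N^{\frac12+\frac1{2\sigma_\tau}}.$$

*Proof.* See Section 7.5. ∎

**Corollary 4 (Number of draws).** *A sequence $\tau_N$ satisfies $R_N^*(\tau_N)\le\sqrt N(\log N)^{O(1)}$ if and only if $\tau_N=\Omega\big((\log N/\log\log N)^2\big)$.*

*Proof.* For sufficiency, discard draws until $\tau$ has exactly this order and apply Theorem 3. For necessity, we may assume $\tau\ge3$. Theorem 2 and $\lambda_\tau\le\sqrt\tau$ give
$$\log\big(R_N^*(\tau)/\sqrt N\big)\ge\frac{\log N}{4\sqrt\tau}-C\log\tau.$$
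Along any subsequence with $\tau=o((\log N/\log\log N)^2)$, this exceeds every multiple of $\log\log N$. ∎

**Remark 3 (Remaining gap).** We do not determine the exact regret exponent for $\tau\ge6$. As $\tau\to\infty$, its excess over $1/2$ lies between $(1-o(1))\sqrt{\pi/(32\tau)}$ and $(1+o(1))\sqrt{\pi/(8\tau)}$, a factor of two.

## 5 Time stamps and notes

Suppose the learner also sees the sampled indices, and may attach to each new record a note of any length, which is read whenever that record is drawn.

**Theorem 5 (Lower bound with notes).** *For every such policy and every $\tau\ge2$,*
$$\sup_pR_N\ge\tfrac1{48}N^{\frac12+\frac1{2\tau}}.$$

*Proof.* See Section 7.6. ∎

Thus no choice of what to store in the records restores $\sqrt N$ regret with a fixed number of uniform draws.

## 6 Closest works: A comparison

- The bounds in [1] concern one solve on a fixed dataset. Here the decisions generate the dataset, and this feedback determines the regret.
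- The algorithms in [4, 5] carry an iterate between rounds. The learners in [7, 8, 9] keep statistics or read records of their choice. With two arms, four counters already summarize the history, so those results do not describe the cost of uniform access.
- Banerjee and Fudenberg [13] show, under conditions on the signals, that sampling at least two predecessors leads a population of rational agents to the better action. That literature studies given behavioural rules or equilibria. We optimize over all time-dependent rules at a finite horizon, and find that a power saving over linear regret begins at three draws.

We know of no earlier minimax bound for replay policies beyond the general $\Omega(\sqrt N)$.

## 7 Proofs

The $j$-th play of arm $a$ returns the $j$-th entry of an i.i.d. *tape* for that arm. Let $k_a(n)$ count the plays of arm $a$ in the first $n$ rounds, and put $x_n=k_1(n)/n$. Let $\hat\Delta_n$ be the difference of the empirical means. Let $q_n$ be the conditional probability that $a_{n+1}=1$, given the past and the tapes.

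We write $\lambda=\lambda_\tau$, $\sigma=\sigma_\tau$ and $\rho=1/(8\tau^2)$. Every $f\in\mathcal B_\tau$ satisfies $|f'|\le\tau$, $|f''|\le2\tau^2$ and
$$x(1-x)f'(x)=\mathbb E[c_K(K-\tau x)].\tag{1}$$

In the coordinate $\ell=\log\frac x{1-x}$, define
$$v_f(\ell)=\frac{f(x)-x}{x(1-x)},\qquad\text{so that}\qquad v_f'(\ell)=f'(x)-1-(1-2x)v_f(\ell).$$
For $\tau\ge2$, equation (1) gives
$$x(1-x)v_f'=\mathbb E\big[c_K\big(K-1-(\tau-2)x\big)\big]-x^2\le\Big(\tbinom\tau2-1\Big)x^2,$$
because $(K-1)_+\le\binom K2$. Exchanging the arms as well, we obtain
$$v_f'(\ell)\le\Big(\tbinom\tau2-1\Big)e^{-|\ell|}.\tag{2}$$

### 7.1 Proof of Proposition 1

**Step 1: (Small $\tau$)** The identity belongs to $\mathcal B_\tau$, and $\mathcal B_\tau\subset\mathcal B_{\tau+1}$. With (2), this gives $\lambda_1=\lambda_2=1$.

If $f(x)=x$, then (1) gives, for every real $k$,
$$f'(x)\le\frac{\mathbb E(K-k)_++x(k-\tau x)}{x(1-x)}.\tag{3}$$
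Equality holds if $c_j=0$ for $j<k$ and $c_j=1$ for $j>k$. For $k=\tau-1$ the right side equals $\tau-1-x-\dots-x^{\tau-2}$. By symmetry, assume $x\ge1/2$.

- For $\tau=3$, the bound is $2-x\le3/2$, and majority attains it.
- For $\tau=4$, the choices $k=2,3$ give $2-2x+2x^2$ and $3-x-x^2$. The first increases and the second decreases. They meet at $x=(1+\sqrt{13})/6$ with value $(22-2\sqrt{13})/9$. This $x$ is a fixed point of the rule "at least three of four", which attains the bound.
- For $\tau=5$, the choice $k=3$ gives $3-2x-2x^2+3x^3$. This is convex on $[1/2,0.9]$ and at most $15/8$ at both ends. On $[0.9,1)$, the choice $k=4$ gives less than $1.6$. Majority attains $15/8$.

**Step 2: (Shape of a maximizer)** Let $\tau\ge3$. By (2), a fixed point of slope at least $3/2$ has $|\ell|\le2\log\tau$. So the supremum is attained, and $2\rho<x^*<1-2\rho$.

A maximizer has $c_j=0$ below some index and $c_j=1$ above it. Otherwise, moving weight to a larger index while preserving $f(x^*)$ would increase (1).

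Suppose $c_{\tau-1}<1$. If $c_{\tau-1}=0$, then $f(x)\le x^\tau$ has no interior fixed point. If $0<c_{\tau-1}<1$, we can adjust this coefficient to move the fixed point slightly left. By the equality case of (3), this increases the slope. Hence $c_{\tau-1}=1$, and symmetrically $c_1=0$.

The coefficients $c_j-j/\tau$ of $f(x)-x$ change sign once. Descartes' rule of signs, in the variable $x/(1-x)$, gives the sign claim.

**Step 3: (Large $\tau$)** At a fixed point, $\operatorname{Var}c_K\le x(1-x)$. So (1) and Cauchy–Schwarz give $\lambda\le\sqrt\tau$. Also $\lambda\ge\sigma=\mathbb E|2K-\tau|\sim\sqrt{2\tau/\pi}$, where $K\sim\mathrm{Bin}(\tau,1/2)$.

Fix $\epsilon<1/2$. For $x\le\epsilon$, Hölder's inequality and the fourth moment of $K-\tau x$ give $f'(x)\le2(3\tau^2\epsilon+\tau)^{1/4}$. The same holds for $x\ge1-\epsilon$.

For the remaining $x$, choose $z$ with $\mathbb P(Z>z)=x$ for a standard normal $Z$. Use (3) with $k=\tau x+z\sqrt{\tau x(1-x)}$. The central limit theorem gives, uniformly in $x$,
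$$\frac{f'(x)}{\sqrt\tau}\le\frac{e^{-z^2/2}}{\sqrt{2\pi x(1-x)}}+o(1).$$
Comparing a square with its circumscribed disc gives $\mathbb P(|Z|\le|z|)^2\le1-e^{-z^2}$, that is, $4x(1-x)\ge e^{-z^2}$. So the right side is at most $\sqrt{2/\pi}+o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

### 7.2 Proof of the lower bounds in Theorems 1 and 2

Away from its fixed points, a rule can have slope as large as $\tau$, and a policy may change its rule in every round. The next lemma gives one coordinate in which no rule expands distances at a rate above $\lambda-1$.

**Lemma 1.** *Let $\tau\ge2$ and $L=\tau^{9\lambda}$. There is a function $\Psi:\mathbb R\to\mathbb R$ with $1\le\Psi'\le L$ and $L$-Lipschitz derivative such that $\Psi'v_f-(\lambda-1)\Psi$ is non-increasing for every $f\in\mathcal B_\tau$.*

*Proof.* Fix $\ell$. The set $\{(v_f(\ell),v_f'(\ell)):f\in\mathcal B_\tau\}$ is a convex polygon. Its first coordinate takes both signs, and where that coordinate vanishes the second is at most $\lambda-1$. A supporting line therefore gives a number $h$ with
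$$v_f'(\ell)+h\,v_f(\ell)\le\lambda-1\quad\text{for all }f\in\mathcal B_\tau.$$
Testing $f\equiv0$ and $f\equiv1$ shows that every such $h$ has $|h|\le\lambda$.

Let $h(\ell)$ be the admissible value closest to zero. It is measurable, since it is determined by finitely many inequalities with continuous coefficients. By (2), it vanishes for $|\ell|\ge2\log\tau$. Set
$$\Psi'(\ell)=\tau^{4\lambda}\exp\Big(\int_{-\infty}^\ell h\Big).$$
The stated bounds hold, and $(\Psi'v_f)'=\Psi'\,(v_f'+hv_f)\le(\lambda-1)\Psi'$ almost everywhere. ∎

Now fix a policy with $\tau\ge2$, an integer $m\ge(100\tau)^2$, and $\Delta=1/(30\sqrt m)$.

**Step 1: (Coupling until both arms have been explored)** Run the policy on $p=(1/2,1/2)$. Let $\nu$ be the first time that both counts are at least $m$, or $N$ if there is no such time. Some arm has at most $m$ plays at time $\nu$. After relabelling, we may assume $\mathbb P(k_1(\nu)\le m)\ge1/2$.

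Add two runs on $p^\pm=(1/2,1/2\pm\Delta)$, using the same internal randomness and the same tape for arm 0. By Pinsker's inequality, we can couple the three tapes for arm 1 so that their first $m$ entries agree, except with probability $2\Delta\sqrt{2m}<0.1$.

The running means of a tape form a reverse martingale. By Doob's inequality, all running means from index $m$ onward are within $3/\sqrt m$ of their expectation, except with probability $1/36$.

Hence the following event $\mathcal E$ has probability at least $0.3$:

- $k_1(\nu)\le m$ and the first $m$ entries agree, so the three runs coincide up to time $\nu$;
- on the three tapes used by the $\pm$ runs, all running means from index $m$ onward are within $4/\sqrt m$ of $1/2$.

In Steps 2 and 3 we condition on all tapes and on the runs up to time $\nu$, and assume that $\mathcal E$ holds and $\nu<N$.

**Step 2: (Comparison with a rule that ignores rewards)** Let $f_n\in\mathcal B_\tau$ be obtained from $\pi_n$ by replacing the sampled rewards with fair coins. It is the same polynomial in both runs.

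For $n\ge\nu$, the true probability of each sequence of draws is its fair-coin probability times a factor between $(1-8/\sqrt m)^\tau$ and $(1+8/\sqrt m)^\tau$. Therefore
$$|q_n-f_n(x_n)|\le\frac{10\tau}{\sqrt m}\min(q_n,1-q_n).\tag{4}$$

In either run, put
$$\ell_n=\log\frac{k_1(n)}{k_0(n)},\qquad\chi_n=\frac{q_n}{k_1(n)}+\frac{1-q_n}{k_0(n)}.$$
The increment of $\ell_n$ is $\log(1+1/k_1)$ with probability $q_n$, and $-\log(1+1/k_0)$ otherwise. Also $f_n(x_n)/k_1-(1-f_n(x_n))/k_0=v_{f_n}(\ell_n)/n$. Writing $\mathbb E_n$ for expectation given the past, (4) gives
$$\Big|\mathbb E_n[\ell_{n+1}-\ell_n]-\frac{v_{f_n}(\ell_n)}n\Big|\le\frac{11\tau\chi_n}{\sqrt m},\qquad\mathbb E_n(\ell_{n+1}-\ell_n)^2\le\frac{\chi_n}m.$$
By Taylor's formula, the increment of $\Psi(\ell_n)$ has conditional mean within $12\tau L\chi_n/\sqrt m$ of $(\Psi'v_{f_n})(\ell_n)/n$. Its conditional second moment is at most $L^2\chi_n/m$.

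**Step 3: (Bounding the separation of the runs)** Let $Y_n=\Psi(\ell_n^+)-\Psi(\ell_n^-)$ and $U(y)=\sqrt{y^2+1/m}$. Then $|U'|\le1$, $U''\le\sqrt m$ and $0\le yU'(y)\le U(y)$. Lemma 1 and Step 2 give
$$\mathbb E_nU(Y_{n+1})\le\Big(1+\frac{\lambda-1}n\Big)U(Y_n)+\frac{13L^2}{\sqrt m}(\chi_n^++\chi_n^-).\tag{5}$$

When (5) is unrolled, the term added at time $n$ is multiplied by at most $(N/n)^{\lambda-1}$. Now $\chi_n$ is the conditional expectation of $1/k$, where $k\le n$ is the current count of the arm played next. In each run, every value $k\ge m$ occurs in this role at most twice, once per arm. Moreover,
$$\sum_{k=m}^N\frac{(N/k)^{\lambda-1}}k\le D:=\begin{cases}3(N/m)^{\lambda-1},&\tau\ge3,\\ \log N,&\tau=2.\end{cases}$$
Since $Y_\nu=0$ and $\nu\ge2m$, the initial term contributes at most $D/\sqrt m$. We conclude that
$$\mathbb E|Y_n|\le53L^2D/\sqrt m\qquad(\nu\le n\le N).$$

**Step 4: (Choice of $m$)** Choose $m$ so that also $\sqrt m\ge200\tau L^2D$. We may take $m=\lceil\tau^CN^{(2\lambda-2)/(2\lambda-1)}\rceil$ for $\tau\ge3$, and $m=\lceil C\log^2N\rceil$ for $\tau=2$.

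We have $|x_n^+-x_n^-|\le|Y_n|/4$ and $|f_n'|\le\tau$. With (4), this gives $\mathbb E[\,|q_n^+-q_n^-|\mid\mathcal E]\le1/2$ for every $n<N$, the difference being zero up to time $\nu$. Since $\mathbb P(\mathcal E)\ge0.3$,
$$\mathbb P_+(a_n=0)+\mathbb P_-(a_n=1)\ge0.15\qquad(1\le n\le N).$$
Thus $r_N^*\ge0.075\Delta$ and $R_N^*\ge0.075N\Delta$. Substituting $m$ proves the lower bounds for $\tau\ge2$.

**The case $\tau=1$.** Take $p^\pm=(1/2,1/2\pm1/4)$ and put $w_n=\mathbb E(1-x_n)$. Let $s_a$ be the probability that $\pi_n$ switches away from a sampled arm $a$ whose reward is Bernoulli$(p_a)$. Then
$$w_{n+1}=w_n\Big(1-\frac{s_0}{n+1}\Big)+\frac{(1-w_n)s_1}{n+1}.$$
The right side is non-decreasing in $w_n$. Also $s_0^-=s_0^+$ and $s_1^-\le3s_1^+$. Replacing $w_n^-$ by $\min(1,3w_n^+)$ shows inductively that $w_n^-\le3w_n^+$. Hence $\max(w_N^+,1-w_N^-)\ge1/4$, and $R_N^*(1)\ge N/16$. ∎

### 7.3 Tools for the upper bounds

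Let $\tau\ge2$, $\Lambda=\log N$ and $\eta(t)=10\tau\sqrt{\Lambda/t}$. By the Azuma–Hoeffding inequality and a union bound, the following event $\mathcal G$ has probability at least $1-1/N$:

- $\big|\sum_{n=s}^{t-1}(a_{n+1}-q_n)\big|\le\sqrt{2(t-s)\Lambda}$ for all $0\le s<t\le N$;
- for each $k\le N$, the mean of the first $k$ entries of each tape is within $\sqrt{2\Lambda/k}$ of its expectation.

**Lemma 2 (Barrier).** *Let $1\le s\le s'\le N$ be integers. Let $g$ be $\tau$-Lipschitz, and let $b:[s,s']\to[0,1]$ be continuously differentiable with*
$$|tb'(t)|\le1,\qquad tb'(t)\le g(b(t))-b(t)-\eta(t).$$
*Suppose $\mathcal G$ holds, $x_s\ge b(s)+\eta(s)$, and $q_n\ge g(x_n)-\sqrt{\Lambda/n}$ whenever $s\le n<s'$ and $0\le x_n-b(n)\le\eta(n)$. Then $x_n\ge b(n)$ for all $n\in[s,s']$.*

*Proof.* Put $d_n=n(x_n-b(n))$ and $\epsilon_n=3\sqrt{\Lambda/n}$. We always have $d_{n+1}\ge d_n-2$. Integrating the differential inequality gives
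$$(n+1)b(n+1)-nb(n)\le g(b(n))+\tau/n-7\tau\sqrt{\Lambda/n}.$$
So if $0\le d_n<n\epsilon_n$, then $d_{n+1}-d_n\ge\epsilon_n+(a_{n+1}-q_n)$.

Suppose $j$ is the first time with $d_j<0$. Let $i<j$ be the last earlier time with $d_i\ge i\epsilon_i$. Since $\epsilon_n$ decreases,
$$d_j\ge i\epsilon_i-2+\sum_{n=i+1}^{j-1}\epsilon_n-\sqrt{2(j-1)\Lambda}\ge(3-\sqrt2)\sqrt{(j-1)\Lambda}-2>0.$$
This is a contradiction. ∎

**Lemma 3 (Amplification).** *Let $f\in\mathcal B_\tau$ have an interior fixed point $x^*$ of slope $1+1/\zeta$, with $0<\zeta\le2$. Let $8\eta(s)\le u\le\rho$. The solution of*
$$tb'=f(b)-b-\eta(s),\qquad b(s)=x^*+u,\tag{6}$$
*reaches $x^*+\rho$ by time $su^{-\zeta}$.*

*Proof.* For $w=b-x^*\in[u,\rho]$, the right side of (6) is at least $w(1-\theta)/\zeta$, where $\theta=2(\tau^2w+\eta(s)/w)\le1/2$. The increase in $\log t$ is therefore at most
$$\zeta\int_u^\rho\frac{1+2\theta}w\,dw\le\zeta\big(\log(\rho/u)+1\big)\le\zeta\log(1/u).\qquad∎$$

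**Lemma 4 (Commitment).** *Let $s\ge100\tau^2\Lambda$. Suppose that from time $s$ on, the policy plays arm 1 whenever at most one draw shows arm 0. Given any past with $x_s\ge1-\rho$, we have $k_0(N)\le s$ with probability at least $1-1/N$.*

*Proof.* Put $k=\rho s$. While $k_0(n)\le2k$, we have $1-q_n\le2\tau^2k^2/n^2$. These bounds sum over $n\ge s$ to at most $k/2$. The number $Z$ of plays of arm 0 in such rounds therefore satisfies $\mathbb E2^Z\le e^{k/2}$. Hence $\mathbb P(Z\ge k)\le e^{-0.19k}\le1/N$. If $Z<k$, then $k_0$ never exceeds $2k\le s$. ∎

### 7.4 Proof of the upper bounds in Theorems 1 and 2

We may assume that $N$ is large in terms of $\tau$. We treat $\Delta>0$; the other case follows by exchanging the arms in the argument.

**Two draws.** Alternate the arms for $m=2\lceil\sqrt N\rceil$ rounds. Afterwards, play the arm of the sampled record with the larger reward, breaking ties at random. Then $q_n=x_n+x_n(1-x_n)\hat\Delta_n$.

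Gaps below $1/\Lambda$ cost at most $N/\Lambda$. For larger gaps, $\hat\Delta_n\ge\Delta/2$ on $\mathcal G$ for $n\ge m$. Apply Lemma 2 with
$$g(x)=x+\tfrac\Delta2x(1-x),\qquad b(t)=1-\tfrac23(m/t)^{\Delta/12}.$$
Its differential inequality holds because $g(b)-b-tb'\ge\Delta(1-b)/12\ge\eta(m)$. The regret is at most $N\Delta(m/N)^{\Delta/12}+1=O(N/\Lambda)$.

**At least three draws.** Take $(f,x^*)$ from Proposition 1, and put $\zeta=1/(\lambda-1)$. For an integer $m$ chosen below, use the following policy.

1. For $m$ rounds, play arm 1 with probability $x^*$.
2. For $m$ more rounds, do the same unless the first two draws show different arms. In that case, let $y^{(1)},y^{(0)}$ be the rewards of arms 1 and 0 in those draws, and play arm 1 with probability $x^*+x^*(1-x^*)(y^{(1)}-y^{(0)})$.
3. Afterwards, use the rule $f$.

Suppose $\Delta\ge C_\tau\sqrt{\Lambda/m}$ with $C_\tau$ large, and that $\mathcal G$ holds. In the second phase both counts are at least $c_\tau m$, so $\hat\Delta_n\ge\Delta/2$ and
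$$q_n=x^*+2x^*(1-x^*)x_n(1-x_n)\hat\Delta_n\ge x^*+c_\tau\Delta.$$
Hence $x_{2m}\ge x^*+2u$, where $u=c_\tau\Delta$ and $8\eta(2m)\le u\le\rho$.

Use (6) with $s=2m$ as a barrier. On $[x^*+\rho,1-\rho/2]$, the function $f(x)-x$ is bounded below by a positive constant. By Lemmas 2 and 3, $x_n\ge1-\rho$ at a deterministic time $n\le C_\tau m\Delta^{-\zeta}$, unless that time exceeds $N$. Lemma 4 then gives
$$k_0(N)\le C_\tau m\Delta^{-\zeta}\quad\text{with probability at least }1-2/N.\tag{7}$$

Including the smaller gaps, the regret is at most
$$C_\tau N\sqrt{\Lambda/m}+C_\tau\max\big(m,\,m^{(1+\zeta)/2}\big)+2.$$
Choose $m=\lceil N^{2/(2+\zeta)}\rceil$ if $\zeta\ge1$, and $m=\lceil N^{2/3}\rceil$ otherwise. Since $\alpha_\tau=(1+\zeta)/(2+\zeta)$, this proves Theorem 2.

For Theorem 1, take $m=\lceil N^{2/(2+\zeta)}\rceil$ for every $\tau\ge3$, and use majority in the last round. On the event in (7), we have $1-x_{N-1}\le C_\tau(\Delta\sqrt m)^{-\zeta}$. Since $\zeta\tau/2\ge1$, majority then errs with probability at most
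$$2^\tau(1-x_{N-1})^{\tau/2}\le C_\tau/(\Delta\sqrt m).$$
So the simple regret is at most $C_\tau\sqrt{\Lambda/m}$ for every gap. ∎

### 7.5 Proof of Theorem 3

To improve on $N^{2/3}$, the policy must test repeatedly. An inconclusive test leaves amplified noise in $x_n$. We erase this noise with a minority rule, without disturbing a decision that has already been made.

Let $\tau$ be large, and put $\omega=\sqrt{2\log\tau/\tau}$ and $\zeta=1/(\sigma-1)$. The **reset rule** is as follows.

- If $|K-\tau/2|\ge\omega\tau$, follow the majority.
- Otherwise, with probability $1-1/\tau$ follow the minority. With probability $1/\tau$, compare the rewards in the first sampled record of each arm and play the winner.

All ties are broken by a fair coin.

Let $Q=320\tau^{C_1+3}\sqrt\Lambda$, for a large absolute constant $C_1$. Apply $m\mapsto\lfloor m^{1/(1+\zeta)}\rfloor$ repeatedly, starting from $N$. List the resulting values that are at least $Q^2$ as $m_0<\dots<m_J$, so that $m_J=\lfloor N^{1/(1+\zeta)}\rfloor$. If there are fewer than two, then $N\le Q^C$ and the theorem is trivial.

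Note that $16\eta(m_0)\le\rho$. Put $t_0=m_0$ and, for $j\ge1$,
$$t_j=\Big\lfloor m_j\Big(\frac{\rho}{16\eta(m_j)}\Big)^{\zeta}\Big\rfloor.$$
Then
$$m_j\le t_j\le m_j^{1+\zeta/2},\qquad t_{j-1}\le m_j^{1-1/(2\sigma)}.\tag{8}$$

The policy alternates the arms until $t_0$. It uses the reset rule on each $[t_{j-1},m_j)$, and majority on each $[m_j,t_j)$ and after $t_J$. By symmetry, assume $\Delta\ge0$, and work on $\mathcal G$. Put $d=\rho\Delta/4$.

**Step 1: (Erasing the noise)** We show that
$$x_{t_{j-1}}\ge\tfrac12-\tfrac\rho4\quad\Longrightarrow\quad x_{m_j}\ge\tfrac12+d-2\eta(m_j).\tag{9}$$

Under the reset rule,
$$q_n=F(x_n)+\frac{W(x_n)\hat\Delta_n}{2\tau}.$$
Here $W(x)=\mathbb P(|K-\tau/2|<\omega\tau)$, and $F\in\mathcal B_\tau$ is the rule with the reward comparison replaced by a fair coin.

We have $F(1/2)=1/2$, and Hoeffding's inequality gives $W(1/2)\ge1-2\tau^{-4}$. By (1),
$$-\sigma\le F'(1/2)\le-\sigma+\sigma/\tau+4\tau^{-3}.$$
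So for $|x-1/2|\le\rho$, we have $W(x)\ge1/2$ and $F'(x)-1\in[-\sigma-2,-\sigma]$. When $x_n$ is in this interval, both counts are at least $n/4$, and therefore
$$q_n\ge g(x_n)-\sqrt{\Lambda/n},\qquad g=F+\Delta/(4\tau).$$

Take $s=t_{j-1}$ and
$$b(t)=\tfrac12+d-w(t),\qquad w(t)=\tfrac\rho2(s/t)^\sigma+\eta(t).$$
The interval $[b,b+\eta]$ stays within $\rho$ of $1/2$, and
$$g(b)-b\ge\frac\Delta{4\tau}-(\sigma+2)d+\sigma w\ge\sigma w\ge tb'+\eta(t).$$
Thus Lemma 2 applies. By (8), $w(m_j)\le2\eta(m_j)$, which proves (9).

**Step 2: (No false commitment)** Write $m=m_j$ and $\bar\eta=\eta(m)$. The derivative $M'(x)$ is proportional to a power of $x(1-x)$. So $M$ is convex on $[0,1/2]$ and concave on $[1/2,1]$. In particular, $M(\frac12-w)\ge\frac12-\sigma w$.

Given the conclusion of (9), Lemma 2 applies on $[m,t_j]$ with $g=M$ and
$$b(t)=\tfrac12+\bar\eta-4\bar\eta\,(t/m)^{\sigma-1}.$$
The definition of $t_j$ gives $x_{t_j}\ge1/2-\rho/4$. This inequality also holds at $t_0$. By induction, the conclusion of (9) holds for every $j$.

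**Step 3: (Detecting a large enough gap)** Suppose $\Delta\ge Q/\sqrt{m_j}$, or equivalently $d\ge\tau^{C_1}\bar\eta$. Use (6) as a barrier with $f=M$, $s=m$ and $u=d/2$. It reaches $1/2+\rho$ by time $mu^{-\zeta}$.

Hoeffding's inequality gives $M(1/2+\tau^{-1/2})\ge5/6$. By concavity, for $\rho\le w\le4\omega$ and large $\tau$,
$$M(\tfrac12+w)-(\tfrac12+w)-\bar\eta\ge\tfrac14\min(w\sqrt\tau,1).$$
Reaching $1/2+4\omega$ therefore adds $O(\log\tau/\sqrt\tau)=O(\zeta\log\tau)$ to $\log t$. So the barrier arrives there by time $m(\tau^C/d)^\zeta$, where $C$ does not depend on $C_1$.

For large $C_1$, this time is at most $m(\rho/(16\bar\eta))^\zeta$. Rounding down, we get $x_s\ge1/2+3\omega$ at a deterministic integer time $s\in[m_j,t_j]$.

**Step 4: (Keeping the decision)** If $x_n\ge1/2+2\omega$, Hoeffding's inequality gives $q_n\ge1-\tau^{-4}$ under either rule. Lemma 2, with $b\equiv1/2+2\omega$ and $g\equiv1-\tau^{-4}$, shows that this holds for all $n\ge s$.

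If $s'=32\tau^2s$ is at most $N$, it follows that
$$k_0(s')\le s+s'\tau^{-4}+\sqrt{2s'\Lambda}\le\rho s'.$$
Both rules satisfy the hypothesis of Lemma 4. Hence, whether or not $s'\le N$, we have $k_0(N)\le32\tau^2t_j$ with probability at least $1-2/N$.

**Step 5: (Bounding the regret)** A gap below $Q/\sqrt{m_J}$ costs at most
$$2QN^{1-\frac1{2+2\zeta}}=2QN^{\frac12+\frac1{2\sigma}}.$$
Otherwise, let $j\ge1$ be the first index with $\Delta\ge Q/\sqrt{m_j}$. If $j=1$, then $t_1\le Q^C$, and Step 4 suffices. If $j\ge2$, then $\Delta\le2Qm_j^{-1/(2+2\zeta)}$. By Step 4 and (8),
$$R_N-2\le64\tau^2Q\,m_j^{1+\frac\zeta2-\frac1{2+2\zeta}}\le64\tau^2Q\,m_J^{\frac12+\zeta}\le64\tau^2Q\,N^{\frac12+\frac1{2\sigma}}.\qquad∎$$

### 7.6 Proof of Theorem 5

Draw an edge from each round to each of the $\tau$ rounds that it samples. The expected number of paths from round $n$ to round $i<n$ is
$$\frac\tau{n-1}\prod_{j=i+1}^{n-1}\Big(1+\frac\tau{j-1}\Big)\le\frac{\tau n^{\tau-1}}{i^\tau}.$$
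So the number $X_n$ of earlier rounds reachable from $n$ satisfies
$$\mathbb EX_n\le\int_0^\infty\min(1,\tau n^{\tau-1}z^{-\tau})\,dz\le3N^{1-1/\tau}.$$

The graph has the same law under every instance. Given the graph, $a_n$ depends only on internal randomness and on the rewards in those $X_n$ rounds.

Take $p^\pm=(1/2,1/2\pm\Delta)$ with $\Delta=N^{-1/2+1/(2\tau)}/12$. Each reward contributes at most $22\Delta^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the two laws of $a_n$ is at most $22\Delta^2\,\mathbb EX_n<1/2$. Pinsker's inequality gives $\mathbb P_+(a_n=0)+\mathbb P_-(a_n=1)\ge1/2$. Summing over $n$, one of the two instances has regret at least $N\Delta/4$. ∎

## 8 Conclusions and Future Work

No fixed number of uniform draws lets a restarted bandit algorithm recover $\sqrt N$ regret, whatever solver is applied to the draws. For two arms, three draws already give regret $N^{3/4}$ up to logarithms, and order $(\log N/\log\log N)^2$ draws are necessary and sufficient for nearly $\sqrt N$ regret.

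Three questions remain: (i) the exact regret exponent for $\tau\ge6$, where the gap for large $\tau$ comes from the repeated tests and resets in our algorithm; (ii) whether Theorem 5 is tight; and (iii) upper bounds for many arms and changing contexts, since our constructions cover two arms and a known horizon.

## References

[1] Prashanth L. A., N. Korda and R. Munos. Concentration bounds for temporal difference learning with linear function approximation: The case of batch data and uniform sampling. arXiv:1306.2557.

[2] L. Li, W. Chu, J. Langford and R. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

[3] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] N. Korda, Prashanth L. A. and R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. *AAAI*, 2015.

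[5] Q. Ding, C.-J. Hsieh and J. Sharpnack. An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.

[6] T. Cover and M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 1970.

[7] D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

[8] D. Baudry, Y. Russac and O. Cappé. On limited-memory subsampling strategies for bandits. arXiv:2106.10935.

[9] R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

[10] G. Monea, A. Bosselut, K. Brantley and Y. Artzi. LLMs are in-context bandit reinforcement learners. arXiv:2410.05362.

[11] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

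[12] G. Ellison and D. Fudenberg. Rules of thumb for social learning. *Journal of Political Economy*, 1993.

[13] A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior*, 2004.

[14] A. Wolitzky. Learning from others' outcomes. *American Economic Review*, 2018.

[15] K. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 1998.

[16] B. Hill, D. Lane and W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 1980.

[17] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

[18] R. Boppana. Amplification of probabilistic Boolean formulas. *FOCS*, 1985.

[19] S. Janson. The number of descendants in a random directed acyclic graph. *Random Structures & Algorithms*, 2024.
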